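\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Distributed admission control does not imply distributed scheduling:\\ a $\log\log$ threshold for oriented triangle-free conflict graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A distributed admission test uses local information to conclude that a set of link demands can be scheduled. We ask whether the admitted demands can also be scheduled from local information, and show that the loss can be an unbounded factor. Suppose that the conflict graph is triangle-free, that each conflict has a senior and a junior link (for example, by order of arrival), and that all demands are at most a small $\delta$. Each link checks that its seniors demand at most $\rho$ in total. By an argument of Martinsson, this one-hop test guarantees feasibility for $\rho$ of order $\log(1/\delta)$.

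We prove that local scheduling stops at order $L=\log\log(1/\delta)$. For fixed $\eps>0$ and small fixed $\delta$, if $\rho\ge(1+\eps)L$ then every scheduler for $n$ links, even a randomized one, needs information from $\Omega(\log n)$ hops away. This holds even on forests. It also holds when seniority is decided by comparing real-valued demands. Conversely, $O(L^2)$ hops suffice when $\rho\le(\frac12-\eps)L$, and also when $\rho\le(1-\eps)L$ if the girth exceeds $4\lceil L^2\rceil$. Underlying these results is a sharp bound for the oriented tree with large out-degree $d$ and in-degree at least $d^{100/\eps}$: the optimal density of a factor-of-i.i.d.\ independent set is $(1\pm\eps)(\log\log d)/d$.
\end{abstract}

\section{Introduction}

A wireless network that offers bandwidth guarantees has two tasks. It must decide which requests to accept, and it must then tell each accepted link when to transmit. The first task is \emph{admission control} and the second is \emph{scheduling}. In a large network both should be carried out by the links themselves, each using only what it can learn from links a few hops away.

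\medskip\noindent Ganesan \cite{Gan11} analyzed several local admission tests in the conflict graph model. He observed that some of them are proved correct by a scheduling procedure that is not local, because it runs through all the links in order of their demands. He also asked how performance depends on the distance over which information is collected.

\medskip\noindent The first observation leaves open whether the global procedure is really needed. If local information is enough to certify that a schedule exists, one might expect it to be enough to find a schedule, at least after a small reduction in the demands. We show that this is false for a simple one-hop test, and we determine the order of the loss. For this test the dependence on distance has a long plateau. A small number of hops achieves a certain load, and more hops improve it by at most a constant factor until their number is logarithmic in the size of the network.

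\medskip\noindent The rest of this section gives the model and places the results in context. Section~\ref{sec:admit} treats the admission test, Section~\ref{sec:upper} gives a local scheduler, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:examples} applies the results to two ways of assigning seniority, and Section~\ref{sec:frac} restates them for fractional coloring.

\subsection{Model and problem formulation}

The links are the $n$ vertices of a simple graph $G$, in which adjacent links cannot be active together. Link $v$ demands to be active for time $\tau(v)\ge0$. The vector $\tau$ is \emph{feasible} if all demands can be met within one unit of time. Equivalently, some random independent set contains each $v$ with probability at least $\tau(v)$.

\medskip\noindent We take $G$ to be \emph{oriented}: each edge has one \emph{senior} end and one \emph{junior} end. The senior may be the link that was admitted first, the link with the smaller demand, or the source of a one-way interference. We write $\Gamma(v)$ for the neighbors of $v$ and $\Gamma^+(v)$ for those that are senior to $v$. Arcs point from juniors to seniors. An \emph{instance} consists of an oriented conflict graph, a demand vector, and distinct identifiers from $\{1,\dots,n^3\}$.

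\begin{Definition}
An instance satisfies the \emph{oriented row constraints} $\R(\delta,\rho)$ if, for every link $v$,
\[
\tau(v)\le\delta,\qquad \sum_{u\in\Gamma^+(v)}\tau(u)\le\rho,\qquad\text{and no two neighbors of $v$ are adjacent.}
\]
\end{Definition}

\noindent Each link can check this from its immediate neighborhood. For a fixed orientation, the constraints remain satisfied when links leave or lower their demands. A link may have any number of juniors.

\begin{Definition}
A \emph{scheduler of radius $r$} is a measurable rule that decides whether link $v$ is active at time $t\in[0,1]$. It may use $t$, $n$, a random seed shared by all links, and the part of the instance induced by the links within distance $r$ of $v$ in $G$. It \emph{serves} an instance if adjacent links are almost surely not active together, and each link $v$ is active for expected time at least $\tau(v)$.
\end{Definition}

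\noindent The seed may contain a private random string for each identifier. The definition therefore covers randomized message passing for about $r$ rounds, in both directions along every edge, with unlimited messages and computation. A scheduler serves $\tau$ \emph{within duration $T$} if it serves $\tau/T$.

\medskip\noindent\textbf{Notation.} Logarithms are natural, $\tau(S)=\sum_{v\in S}\tau(v)$, and $B_k(v)$ is the set of vertices within distance $k$ of $v$. Throughout,
\[
L=\log\log(1/\delta).
\]
The phrases ``$\delta$ is small'' and ``$d$ is large'' refer to thresholds that depend only on $\eps$.

\subsection{Prior work and our contributions}

The row constraints $\tau(v)+\tau(\Gamma(v))\le1$ and the degree condition $\tau(v)\le1/(|\Gamma(v)|+1)$ come from \cite{GMW07,HR05}. Their worst-case performance was found in \cite{Gan11}, and admission tests of larger radius were studied in \cite{Gan20}. Both conditions can be scheduled in one round by random priorities; see \cite{HHRS16} for a deterministic version with equal demands.

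\medskip\noindent A gap between local certification and local construction is known at an exact threshold. Bousquet, Esperet and Pirot \cite{BEP20} considered $K_{\Delta+1}$-free graphs of maximum degree $\Delta\ge3$. With outputs of constant size, a fractional coloring of weight $\Delta$ needs many more rounds than one of weight $\Delta+\eps$. This gap disappears under any slack.

\medskip\noindent Lower bounds that survive slack usually follow Linial \cite{Lin92}: one exhibits an infeasible graph that looks locally like a feasible one (see also \cite{BKO21}). That method cannot apply to demands accepted by a correct local test, since the test would accept the infeasible graph too. For the unoriented $\Delta$-regular tree, Rahman and Vir\'ag \cite{RV17} proved by a different method that local algorithms reach density at most $(1+o(1))(\log\Delta)/\Delta$. This is attained \cite{LW07}, and it is within a constant factor of what large girth guarantees \cite{Bol81}.

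\medskip\noindent The correctness of our admission test is essentially known. Martinsson \cite{Mar25}, building on work with Steiner \cite{MS25}, proved that triangle-free $d$-degenerate graphs have fractional chromatic number at most $(4+o(1))d/\log d$. Allen, Dhawan and Noel \cite{ADN26} obtained sharp bounds for high girth. Martinsson's procedure visits the vertices one by one in a global order. In our setting it shows that $\R(\delta,\rho)$ implies feasibility for $\rho\le(\frac18-\eps)\log(1/\delta)$ and small $\delta$ (Proposition~\ref{prop:admit}).

\medskip\noindent Our results, all for small $\delta$, are as follows.
\begin{itemize}
\item For $\rho=(1+\eps)L$, a scheduler that serves all admitted instances needs radius $\Omega(\eps\log n/\log(1/\delta))$, even on forests (Theorem~\ref{thm:lower}). This remains true when seniority is determined by real-valued demands, so that the test uses only the undirected graph and the demands, as in \cite{Gan11} (Theorem~\ref{thm:demand}).
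\item Radius $O(L^2)$ suffices for $\rho=(\frac12-\eps)L$. It suffices for $\rho=(1-\eps)L$ if the girth exceeds $4\lceil L^2\rceil$ (Theorem~\ref{thm:upper}). So the threshold is $\Theta(L)$ for triangle-free graphs and $(1+o(1))L$ for large girth.
\item Consequently a correct one-hop test admits demands that local schedulers can serve only after scaling them down by a factor $\Theta(\log(1/\delta)/\log\log(1/\delta))$ (Corollary~\ref{cor:gap}).
\end{itemize}
To our knowledge the $\log\log$ threshold is new. The scheduler uses the reweighting device of \cite{Mar25,MS25} inside a new two-pass scheme. The lower bound is an induction on the radius, related in spirit to round elimination \cite{BFH16} and to endogeny for recursions on trees \cite{AB05}.

\section{Oriented row constraints}\label{sec:admit}

The global and the local scheduler are both \emph{coin processes} of the following kind. The process has finitely many steps. In each step some links toss coins. The probabilities of heads are determined by the earlier steps, and given those steps the coins are independent.

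Each link $v$ has a fixed \emph{list} of coins, with a required outcome for each, and a \emph{weight} $W_v$ that starts at $\beta\tau(v)$. When a coin on the list is tossed, $W_v$ becomes $0$ if the outcome is wrong. Otherwise $W_v$ is divided by the conditional probability of that outcome. In our processes this probability is positive whenever $W_v>0$.

For $\tau(v)>0$, let $Q_v$ be the law of the process when the coins on the list of $v$ are forced to their required outcomes and all other coins are tossed as usual.

\begin{Lemma}\label{lem:weights}
Let $\tau(v)>0$.
\begin{enumerate}
\item[(i)] If $W_v$ is the final weight of $v$ and $Y\ge0$ is a function of the outcomes, then $\E[W_vY]=\beta\tau(v)\,\E_{Q_v}Y$.
\item[(ii)] Suppose that, up to some step, no coin is on the lists of both $u$ and $v$. Then $\E_{Q_v}W_u=\beta\tau(u)$ at that step.
\end{enumerate}
\end{Lemma}

\noindent\emph{Proof:} The probability of a sequence of outcomes is a product of conditional probabilities. Multiplying it by $W_v/(\beta\tau(v))$ gives $0$ if a requirement of $v$ fails, and otherwise cancels the factors for the coins on the list of $v$. The result is the probability of the sequence under $Q_v$, which proves (i). In (ii), the coins on the list of $u$ are not forced under $Q_v$. Each step therefore preserves the conditional mean of $W_u$. \hfill$\square$

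\medskip\noindent The next proof is Martinsson's \cite{Mar25}, written for unequal demands.

\begin{Proposition}\label{prop:admit}
Let $\eps>0$ and let $\delta$ be small. Then $\R(\delta,\rho)$ implies feasibility if $\rho\le(\frac18-\eps)\log(1/\delta)$. If the orientation is acyclic, $\rho\le(\frac14-\eps)\log(1/\delta)$ suffices.
\end{Proposition}

\noindent\emph{Proof:} Discard links of zero demand and put $\ell=\log(1/\delta)$. First suppose the orientation is acyclic, and take $\beta=2$. Process the links one at a time, seniors first. Link $v$ tosses one coin, with probability $1-e^{-W_v}$ of heads. Its list requires tails from all its seniors. The links that toss heads form an independent set.

Under $Q_v$ we have $W_v=2\tau(v)e^X$, where $X=\sum_{u\in\Gamma^+(v)}W_u$. Since there are no triangles, $v$ and a senior $u$ have disjoint lists. Hence $\E_{Q_v}X\le2\rho$ by Lemma~\ref{lem:weights}(ii). If $X\le\ell-\log\ell$, then $W_v\le2/\ell$ and so $1-e^{-W_v}\ge(1-1/\ell)W_v$. By Lemma~\ref{lem:weights}(i) and Markov's inequality,
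\[
\Prob(v\text{ tosses heads})\ge2\tau(v)\Big(1-\frac1\ell\Big)\Big(1-\frac{2\rho}{\ell-\log\ell}\Big).
\]
This is at least $\tau(v)$ when $\rho\le(\frac14-\eps)\ell$ and $\ell$ is large.

For an arbitrary orientation and any nonempty set $U$ of links,
\[
\sum_{v\in U}\tau(v)\,\tau(\Gamma(v)\cap U)=2\sum_{v\in U}\tau(v)\,\tau(\Gamma^+(v)\cap U)\le2\rho\,\tau(U).
\]
So some $v\in U$ has $\tau(\Gamma(v)\cap U)\le2\rho$. Repeatedly placing such a link last gives an acyclic orientation that satisfies $\R(\delta,2\rho)$. \hfill$\square$

\medskip\noindent The order $\log(1/\delta)$ is best possible, because there are $\Delta$-regular graphs of large girth with independence ratio $O((\log\Delta)/\Delta)$ \cite{Bol81}.

\section{A distributed scheduling mechanism}\label{sec:upper}

There is an obvious scheduler of radius one. Each link attempts with probability $2\tau(v)$, and transmits if none of its seniors attempts. This works for $\rho\le\frac14$ and $\delta\le\frac12$.

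To go further we divide the links at random into waves and make two passes. In the forward pass a link is nominated only if no senior in an earlier wave was nominated. In the backward pass a nominee is activated only if no senior in a later wave was activated. The backward pass thins the nominees by a factor of about $e^{-\rho}$, so a link has about $e^{\rho}$ nominated seniors. The forward pass then costs a factor of about $\exp(-e^{\rho})$, which is affordable as long as it exceeds $\delta$. This explains the double logarithm.

\begin{Theorem}\label{thm:upper}
Let $0<\eps<\frac12$, let $\delta$ be small, and put $K=\lceil L^2\rceil$.
\begin{enumerate}
\item[(a)] There is a scheduler of radius $2K$ that serves every instance satisfying $\R(\delta,(\frac12-\eps)L)$.
\item[(b)] There is a scheduler of radius $2K$ that serves every instance of girth greater than $4K$ satisfying $\R(\delta,(1-\eps)L)$.
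\end{enumerate}
In both cases information travels only from seniors to juniors.
\end{Theorem}

\noindent\emph{Proof:} Take $\beta=2$ in (a) and $\beta=1+\eps$ in (b), so that $\beta\rho\le L$. Put $m=L^2e^{-L}$. Each link $v$ picks a wave $J_v\in\{1,\dots,K\}$ uniformly and independently. Given the waves, run the following coin process with $2K$ steps.
\begin{itemize}
\item In step $J_v$, link $v$ tosses its \emph{nomination} coin, with probability $1-e^{-W_v/m}$ of heads.
\item In step $2K+1-J_v$, it tosses its \emph{activation} coin, with probability $1-e^{-Y_v}$ of heads. Here $Y_v=W_v$ if $W_v\le1/L$, and $Y_v=0$ otherwise.
\item The list of $v$ requires tails from the nomination coins of seniors $u$ with $J_u<J_v$, heads from its own nomination coin, and tails from the activation coins of seniors $u$ with $J_u>J_v$.
\end{itemize}
All coins on the list of $v$ precede its activation coin. Link $v$ \emph{transmits} if its activation coin is heads and the activation coins of its seniors in the same wave are tails.

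Suppose a senior $u$ of $v$ transmits. Then both coins of $u$ were heads. If $J_u\ne J_v$, a requirement of $v$ failed, so the activation coin of $v$ is tails. If $J_u=J_v$, the last rule stops $v$. Thus the transmitting links form an independent set.

Generate the wave and coins of each link from its own uniform random variables. By induction, the probabilities that $u$ uses in step $j$ depend only on links reachable from $u$ by at most $j-1$ arcs. So the decision of $v$ depends only on links reachable by at most $2K$ arcs. To obtain a scheduler, read the random variables of different identifiers from disjoint infinite sets of binary digits of the time $t$. The active time of $v$ then equals the probability that $v$ transmits.

Fix $v$ with $\tau(v)>0$. Let $Q$ be the law in which the waves are uniform and, given the waves, the coins follow $Q_v$. Write $W_u'$ for the weight of $u$ just before its nomination coin. With sums over $u\in\Gamma^+(v)$, put
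\[
X_1=\sum_{J_u<J_v}W_u'/m,\qquad X_2=\sum_{J_u>J_v}Y_u,\qquad X_3=\sum_{J_u=J_v}Y_u .
\]
A senior of $u$ is neither $v$ nor a senior of $v$, since each edge has one direction and there are no triangles. So the only coin that can be on both lists is the nomination coin of $u$, and this happens only when $J_u<J_v$. Given the waves, Lemma~\ref{lem:weights}(ii) yields $\E_QW'_u=\beta\tau(u)$ for $J_u<J_v$, and $\E_QY_u\le\beta\tau(u)$ for $J_u\ge J_v$. Averaging over the waves,
\begin{equation}\label{eq:means}
\E_QX_1\le\frac Lm=\frac{e^L}{L},\qquad \E_QX_2\le\frac{\beta\rho}2,\qquad \E_QX_3\le\frac LK\le\frac1L .
\end{equation}

Under $Q$, the weight of $v$ before nomination is $W'_v=\beta\tau(v)e^{X_1}$. Its final weight is
\[
W_v=\frac{W_v'}{1-e^{-W_v'/m}}\,e^{X_2}\le(m+W_v')\,e^{X_2}.
\]
With $Q$-probability at least $1-2/L$ we have $X_1\le e^L/2=\frac12\log(1/\delta)$, and then $W'_v\le2\sqrt\delta\le m$. If in addition $X_2\le L':=L-\log(2L^3)$, then $W_v\le1/L$. Using Lemma~\ref{lem:weights}(i) and $e^{-X_3}\ge1-X_3$, we obtain
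\begin{align}
\Prob(v\text{ transmits})&=\E\big[(1-e^{-Y_v})e^{-X_3}\big]
\ge\Big(1-\frac1L\Big)\E\big[W_v\mathbf 1\{W_v\le1/L\}e^{-X_3}\big]\notag\\
&\ge\Big(1-\frac1L\Big)\beta\tau(v)\Big(Q(X_2\le L')-\frac3L\Big).\label{eq:service}
\end{align}

In case (a), \eqref{eq:means} and Markov's inequality give $Q(X_2\le L')\ge\frac12+\eps-o(1)$ as $\delta\to0$. So \eqref{eq:service} is at least $\tau(v)$.

In case (b), let $A_u$ be the set of links reachable from a senior $u$ of $v$ by at most $2K-1$ arcs. By the girth assumption these sets are disjoint and do not contain $v$. Given $J_v$, the density of $Q$ is a product of one factor for each senior $u$, depending only on the variables of $A_u$, and a factor for the nomination coin of $v$. The last factor integrates to $1$ over that coin. Hence, given $J_v$, the terms $\mathbf 1\{J_u>J_v\}Y_u$ are independent under $Q$.

These terms lie in $[0,1/L]$ and have total mean at most $\beta\rho\le(1-\eps^2)L$. So $X_2$ has conditional variance at most $1$. Chebyshev's inequality gives $Q(X_2\le L')=1-o(1)$, and \eqref{eq:service} is again at least $\tau(v)$. \hfill$\square$

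\section{Limits of distributed scheduling}\label{sec:lower}

We now prove that the constant in Theorem~\ref{thm:upper}(b) cannot be improved, even with two-way communication and a much larger radius.

\begin{Theorem}\label{thm:lower}
Let $0<\eps\le1$ and let $\delta$ be small. Let $r\ge1$ and $n\ge\delta^{-1000r/\eps}$. No scheduler of radius $r$ serves all $n$-link instances that satisfy $\R(\delta,(1+\eps)L)$ and whose conflict graph is a forest. This holds even if all demands equal $\delta$.
\end{Theorem}

\noindent The hard instances are balls in the infinite oriented tree $\T_{d,D}$, in which every vertex has $d$ seniors and $D$ juniors. Give its vertices i.i.d.\ labels from any probability space. A \emph{factor} is a family $h=(h(v))_v$ of measurable functions of the labels that commutes with all orientation-preserving automorphisms. These automorphisms act transitively on the vertices, and those fixing a vertex permute its juniors transitively.

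A \emph{factor independent set} is a $\{0,1\}$-valued factor $f$ whose support is almost surely independent. Its \emph{density} is $\E f(v)$. For a bounded factor $h$, define the factors
\[
h_k(v)=\E\big[h(v)\mid\text{labels in }B_k(v)\big]\quad(k\ge0),\qquad h_{-1}(v)=\E h(v).
\]

\subsection{Near independence of the seniors}

If information travels only from seniors to juniors, the seniors of a vertex act independently. The next lemma shows that two-way communication changes little when $D$ is large. Its error term does not depend on the radius of the factor.

\begin{Lemma}\label{lem:decouple}
Let $h$ be a factor with values in $[0,1]$, and let $w$ have seniors $v_1,\dots,v_d$. Let $\F_k$ be the $\sigma$-field of the labels in $B_k(w)$. For every $k\ge0$,
\[
\E\,\Big|\,\E\Big[\prod_{i=1}^dh(v_i)\,\Big|\,\F_k\Big]-\prod_{i=1}^dh_{k-1}(v_i)\Big|\le\frac{d^2}{\sqrt D}.
\]
\end{Lemma}

\noindent\emph{Proof:} Write $\|\cdot\|$ for the $L^2$ norm. We use the Hoeffding (Efron--Stein) decomposition \cite{ES81}, $h(v_i)=\sum_Sh^i_S$, over finite sets $S$ of vertices. Its terms are orthogonal. Conditioning on the labels in a set $A$ keeps exactly the terms with $S\subseteq A$.

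Say that a nonempty $S$ \emph{points to} a junior $x$ of $v_i$ if all elements of $S$ farthest from $v_i$ lie in the component of $\T_{d,D}-v_i$ containing $x$. Each $S$ points to at most one junior. By symmetry among the $D$ juniors,
\begin{equation}\label{eq:points}
\sum_{S\text{ points to }w}\|h^i_S\|^2\le\frac{\operatorname{Var}h(v_i)}D\le\frac1{4D}.
\end{equation}

Let $T_i$ be the component of $\T_{d,D}-w$ containing $v_i$, and put $N^i_j=\E[h(v_i)\mid\F_j]$. The difference $N^i_k-h_{k-1}(v_i)$ consists of the terms with $S\subseteq B_k(w)$ and $S\not\subseteq B_{k-1}(v_i)$. The elements of such an $S$ in $T_i$ are within distance $k-1$ of $v_i$, so $S$ points to $w$. By \eqref{eq:points},
\begin{equation}\label{eq:replace}
\E\,\Big|\prod_iN^i_k-\prod_ih_{k-1}(v_i)\Big|\le\frac d{2\sqrt D}.
\end{equation}

Next, let $\widetilde N^i_{j+1}$ be the conditional expectation of $h(v_i)$ given the labels in $B_j(w)\cup(T_i\cap B_{j+1}(w))$. Put
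\[
\Delta^i_j=N^i_{j+1}-N^i_j,\qquad \widetilde\Delta^i_j=\widetilde N^i_{j+1}-N^i_j,\qquad R^i_j=N^i_{j+1}-\widetilde N^i_{j+1}.
\]
Then $\|\widetilde\Delta^i_j\|\le\|\Delta^i_j\|$ and $\sum_j\|\Delta^i_j\|^2\le\frac14$.

A set $S$ that contributes to $R^i_j$ lies in $B_{j+1}(w)$ and has an element outside $T_i$ at distance $j+1$ from $w$. That element is at distance $j+2$ from $v_i$, whereas the elements of $S$ in $T_i$ are within distance $j$ of $v_i$. So $S$ points to $w$. Different values of $j$ use different sets $S$, and therefore $\sum_j\|R^i_j\|^2\le1/(4D)$.

Given $\F_j$, the variables $\widetilde N^i_{j+1}$ depend on disjoint sets of labels. Hence $\E[\prod_i\widetilde N^i_{j+1}\mid\F_j]=\prod_iN^i_j$. Also,
\[
\prod_iN^i_{j+1}-\prod_i\widetilde N^i_{j+1}=\sum_iR^i_j\prod_{l<i}N^l_{j+1}\prod_{l>i}\widetilde N^l_{j+1}.
\]
All the factors $N$ and $\widetilde N$ lie in $[0,1]$. So the product multiplying $R^i_j$ differs from the $\F_j$-measurable variable $\prod_{l\ne i}N^l_j$ by at most $\sum_{l<i}|\Delta^l_j|+\sum_{l>i}|\widetilde\Delta^l_j|$. Since $\E[R^i_j\mid\F_j]=0$, it follows that
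\[
\E\,\Big|\,\E\Big[\prod_iN^i_{j+1}\,\Big|\,\F_j\Big]-\prod_iN^i_j\Big|\le\sum_{i\ne l}\|R^i_j\|\,\|\Delta^l_j\|.
\]
Sum over $j\ge k$, using the Cauchy--Schwarz inequality and the convergence $N^i_j\to h(v_i)$. This gives
\[
\E\,\Big|\,\E\Big[\prod_ih(v_i)\,\Big|\,\F_k\Big]-\prod_iN^i_k\Big|\le\frac{d(d-1)}{4\sqrt D}.
\]
Adding \eqref{eq:replace} proves the lemma. \hfill$\square$

\subsection{The density of a factor independent set}

Reveal the labels around a vertex one layer at a time, and follow the conditional probability that the vertex is selected. This martingale has to end at $0$ or $1$. After $k$ layers it can be large only if the seniors, seen through $k-1$ layers, have small total probability. If the density is too high, that is so unlikely that almost no vertex can be the first to gain confidence. A high moment makes this precise.

\begin{Theorem}\label{thm:tree}
Let $0<\eps\le1$, let $d$ be large, and let $D\ge d^{100/\eps}$. Every factor independent set in $\T_{d,D}$ has density at most $(1+\eps)(\log\log d)/d$.
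\end{Theorem}

\noindent\emph{Proof:} Put $\Lambda=\log\log d$, and suppose that $f$ has larger density. After independent thinning, we may assume that its density is exactly $p=(1+\eps)\Lambda/d$. Set
\[
\eta=\frac\eps{10},\qquad s=\Big\lceil\frac{\log d}{\eta\Lambda}\Big\rceil,\qquad m=\frac\eta s,\qquad a=\eta m^{s-1}p,\qquad a_k=\E f_k(v)^s .
\]
We show by induction that $a_k\le a$ for all $k\ge-1$. This is a contradiction, since $f_k(v)\to f(v)$ gives $a_k\to p$, while $a<p$.

For large $d$ we have $s\ge2$, $m\ge1/\log d=e^{-\Lambda}$, $\eta p\ge1/d$, and $\log d\le\eta s\Lambda\le2\log d$. Therefore
\begin{equation}\label{eq:a}
a\ge m^s/d\ge e^{-(1+\eta)s\Lambda}\ge d^{-22/\eps}.
\end{equation}
The base case $a_{-1}=p^s\le a$ holds because $p/m\to0$.

Let $k\ge0$ and assume $a_{k-1}\le a$. Let $w$ have seniors $v_1,\dots,v_d$. Since $f(w)\le\prod_i(1-f(v_i))$, we have
\[
f_k(w)\le\E\Big[\prod_i(1-f(v_i))\,\Big|\,\F_k\Big].
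\]
Apply Lemma~\ref{lem:decouple} to $1-f$, and use the fact that $x\mapsto x^s$ is $s$-Lipschitz on $[0,1]$. Then apply the lemma again, with $k=0$, to the factor $(1-f_{k-1})^s$ and take expectations. The result is
\begin{equation}\label{eq:rec}
a_k\le\E\prod_i(1-f_{k-1}(v_i))^s+\frac{sd^2}{\sqrt D}\le\big(\E(1-M)^s\big)^d+\frac{(s+1)d^2}{\sqrt D},
\end{equation}
where $M=f_{k-1}(v)$.

By the induction hypothesis, $\E[M\mathbf 1\{M>m\}]\le a/m^{s-1}=\eta p$. Hence $\E[M\mathbf 1\{M\le m\}]\ge(1-\eta)p$. For $0\le x\le m$ we have $(1-x)^s\le1-sx+(sx)^2/2\le1-(1-\eta)sx$. It follows that
\[
\E(1-M)^s\le1-(1-\eta)^2sp .
\]
Now $(1-\eta)^2(1+\eps)\ge1+6\eta$. By \eqref{eq:a}, the first term on the right of \eqref{eq:rec} is at most
\[
e^{-(1+6\eta)s\Lambda}\le a\,e^{-5\eta s\Lambda}\le a\,d^{-5}\le a/2 .
\]
The second term is at most $\frac12d^{3-50/\eps}\le a/2$. So $a_k\le a$. \hfill$\square$

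\subsection{From schedulers to factors}

\begin{Lemma}\label{lem:reduce}
Let $n\ge(d+D)^{r+2}$. Suppose that a scheduler of radius $r$ serves every $n$-link oriented forest in which each link has at most $d$ seniors and demand $p$. Then $\T_{d,D}$ has a factor independent set of density at least $(1-1/n)p$.
\end{Lemma}

\noindent\emph{Proof:} Label the vertices of $\T_{d,D}$ with i.i.d.\ uniform identifiers from $\{1,\dots,n^3\}$, and give each vertex demand $p$. Choose the time $t$ uniformly and the seed at random. Let $f(v)=0$ if an identifier repeats in $B_{r+1}(v)$. Otherwise let $f(v)$ be the decision of the scheduler on $B_r(v)$.

The ball $B_{r+1}(v)$ has at most $n$ vertices, so its identifiers are distinct with probability at least $1-1/n$. In that case, adding isolated links turns the ball into an instance that the scheduler serves. This instance contains the radius-$r$ balls of $v$ and of all its neighbors. So the support of $f$ is almost surely independent, and $\E f(v)\ge(1-1/n)p$. For each fixed time and seed, $f$ is a factor. Some choice of them gives an independent set with at least the average density. \hfill$\square$

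\medskip\noindent\emph{Proof of Theorem~\ref{thm:lower}:} Take $d=\lfloor(1+\eps)L/\delta\rfloor$ and $D=\lceil d^{200/\eps}\rceil$. A forest in which each link has at most $d$ seniors and demand at most $\delta$ satisfies $\R(\delta,(1+\eps)L)$. As $\delta\to0$, we have $\log d\sim\log(1/\delta)$ and $\log\log d=L+o(1)$. So for small $\delta$ we have $(d+D)^{r+2}\le\delta^{-1000r/\eps}\le n$, and
\begin{equation}\label{eq:final}
\Big(1-\frac1n\Big)\Big(1-\frac\eps{10}\Big)\delta>\Big(1+\frac\eps2\Big)\frac{\log\log d}d .
\end{equation}
Lemma~\ref{lem:reduce} with $p=\delta$ now contradicts Theorem~\ref{thm:tree} with $\eps/2$. \hfill$\square$

\medskip\noindent For fixed $\delta$ and $\eps$, the bound $\Omega(\log n)$ on the radius has the right order. The decomposition of Linial and Saks \cite{LS93} produces nonadjacent clusters of weak diameter $O_\eps(\log n)$ that cover each link with probability at least $1-\eps$. Scheduling each cluster optimally serves $(1-\eps)\tau$ for every feasible $\tau$; compare \cite{BKO21}.

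\section{Examples}\label{sec:examples}

\subsection{Admission in order of arrival}

Let the earlier of two conflicting links be the senior, and let each link record which of its neighbors are seniors. Take $\rho=\frac15\log(1/\delta)$. A newcomer only has to check its own constraints in $\R(\delta,\rho)$. The orientation is acyclic, so for small $\delta$ every admitted instance is feasible by Proposition~\ref{prop:admit}.

\begin{Corollary}\label{cor:gap}
Let $0<\eps<1$, let $\delta$ be small, and let $\rho=\frac15\log(1/\delta)$. A scheduler of radius $O(L^2)$ serves all instances admitted in this way within duration $(2+\eps)\rho/L$. Any scheduler that serves them all within duration $(1-\eps)\rho/L$ needs radius $\Omega_\eps(\log n/\log(1/\delta))$ as $n\to\infty$.
\end{Corollary}

\noindent\emph{Proof:} Dividing the demands by $T$ turns $\R(\delta,\rho)$ into $\R(\delta/T,\rho/T)$. For both durations $T$ we have $\log\log(T/\delta)=L+o(1)$. Apply Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}, noting that every oriented forest arises from some order of arrival. \hfill$\square$

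\medskip\noindent The hard instances have maximum degree $\Delta=\delta^{-O(1/\eps)}$. In terms of $\Delta$, the loss is therefore $\Omega(\log\Delta/\log\log\Delta)$.

\subsection{Ordering by demand}

The scheduling proofs for the degree and mixed conditions in \cite{Gan11} treat the links in increasing order of demand. Accordingly, call an instance \emph{demand-ordered} if adjacent links have different demands and the smaller demand is always the senior. The orientation is then acyclic and carries no extra information.

Proposition~\ref{prop:admit} and Theorem~\ref{thm:upper} apply to such instances directly. Theorem~\ref{thm:lower} does not, because the numerical values of the demands might help a scheduler. The next result shows that in the worst case they do not.

\begin{Theorem}\label{thm:demand}
Let $\eps,\delta,r,n$ be as in Theorem~\ref{thm:lower}. No scheduler of radius $r$ serves all demand-ordered $n$-link forests that satisfy $\R(\delta,(1+\eps)L)$, where the demands are real numbers of unrestricted precision.
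\end{Theorem}

\noindent We use Ramsey's theorem in the manner of Naor and Stockmeyer \cite{NS95}, together with the following theorem of Kallenberg \cite[Chapter~7]{Kal05}. Let $(X_J)$ be a random array with values in a finite set, indexed by the $k$-element subsets of $\mathbb N$. Suppose it is \emph{contractable}, meaning that its law is unchanged when it is restricted to any infinite subset of $\mathbb N$ and relabeled in increasing order. Then, for some measurable $\Phi$, the array has the law of $\big(\Phi((\xi_I)_{I\subseteq J})\big)_J$. Here the $\xi_I$ are i.i.d.\ uniform variables, and the subsets $I$ are listed according to their positions in $J$.

\medskip\noindent\emph{Proof:} Suppose such a scheduler exists. Take $d$ and $D$ as in the proof of Theorem~\ref{thm:lower}, and fix numbers $x_1<x_2<\cdots$ in $[(1-\eps/10)\delta,\delta]$. Let $k$ be the size of a radius-$r$ ball in $\T_{d,D}$.

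A \emph{pattern} is such a ball with distinct identifiers and a linear order in which seniors precede juniors, taken up to isomorphism. There are finitely many patterns. For a $k$-set $J$ and a pattern $P$, give the ball the demands $x_j$, $j\in J$, in the order specified by $P$. Let $X_J(P)$ be the decision of the center at a random time and seed, common to all $J$ and $P$. As in Lemma~\ref{lem:reduce}, the array $X_J=(X_J(P))_P$ has two properties:
\begin{enumerate}
\item[(i)] $\E X_J(P)\ge(1-\eps/10)\delta$.
\item[(ii)] Almost surely $X_J(P)X_{J'}(P')=0$, whenever the two pairs describe the center and one of its neighbors in a single ordered radius-$(r+1)$ ball with distinct identifiers.
\end{enumerate}
Both properties survive restriction to infinite subsets of $\mathbb N$, and limits in distribution.

For each $N$, Ramsey's theorem gives an infinite set on which the subarrays indexed by any two $N$-subsets have laws within total variation distance $1/N$. A subsequential limit of the restricted arrays is contractable and satisfies (i) and (ii). Let $\Phi$ represent this limit.

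Define heights in $\T_{d,D}$, up to an additive constant, so that each senior is one lower than its junior. Order the vertices by height, breaking ties with i.i.d.\ uniform labels. This order does not depend on the additive constant. Give each vertex also a uniform random identifier and an infinite sequence of uniform labels.

For a nonempty set $S$ of diameter at most $2r$, define $\xi_S$ as follows. Let $x$ be the first element of $S$, and list the subsets of $B_{2r}(x)$ lexicographically. If $S$ is the $i$th on this list, $\xi_S$ is the $i$th label in the sequence at $x$. Given the order, these variables are i.i.d.\ uniform. Take $\xi_\emptyset$ uniform and independent of everything else.

Put $f(v)=0$ if an identifier repeats in $B_{r+1}(v)$. Otherwise let $f(v)$ be the coordinate of $\Phi((\xi_S)_{S\subseteq B_r(v)})$ indexed by the pattern of $B_r(v)$. By (ii), the support of $f$ is almost surely independent. By (i), $\E f(v)\ge(1-1/n)(1-\eps/10)\delta$. For each fixed $\xi_\emptyset$, $f$ is a factor. By \eqref{eq:final}, some value of $\xi_\emptyset$ contradicts Theorem~\ref{thm:tree}. \hfill$\square$

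\section{Fractional chromatic number}\label{sec:frac}

A schedule for equal demands $1/q$ is a fractional coloring of total weight $q$. Consider triangle-free graphs that are given with an orientation of out-degree at most $d$. Membership in this class can be checked locally, and its graphs have fractional chromatic number $O(d/\log d)$ \cite{Mar25}. Our results say that this bound has no local counterpart.

\begin{Corollary}
Let $0<\eps<1$ and let $d$ be large. For the class above, radius $O((\log\log d)^2)$ suffices to compute a fractional coloring of weight $(2+\eps)d/\log\log d$. If the girth is at least $5(\log\log d)^2$, the weight can be reduced to $(1+\eps)d/\log\log d$. Weight $(1-\eps)d/\log\log d$ requires radius $\Omega_\eps(\log n/\log d)$ as $n\to\infty$, even on forests.
\end{Corollary}

\noindent\emph{Proof:} For the upper bounds apply Theorem~\ref{thm:upper} with $\delta=1/q$ and $\rho=d/q$. For the lower bound combine Lemma~\ref{lem:reduce} with Theorem~\ref{thm:tree}. \hfill$\square$

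\medskip\noindent The coin process of Theorem~\ref{thm:upper}(b) can also be run on $\T_{d,D}$, where it defines a factor. Together with Theorem~\ref{thm:tree}, this gives the following.

\begin{Corollary}
Let $0<\eps\le1$, let $d$ be large, and let $D\ge d^{100/\eps}$. The supremum of the densities of factor independent sets in $\T_{d,D}$ lies between $(1-\eps)(\log\log d)/d$ and $(1+\eps)(\log\log d)/d$.
\end{Corollary}

\noindent For $D=d$, by contrast, the supremum has order $(\log d)/d$ \cite{LW07,Bol81}.

\section{Concluding remarks}

For oriented triangle-free conflict graphs with small demands, one hop of information certifies a load of order $\log(1/\delta)$. Schedulers of sublogarithmic radius can guarantee only a load of order $\log\log(1/\delta)$. The performance of a distributed admission test can therefore overstate, by an unbounded factor, what a fully distributed network delivers.

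\medskip\noindent Several questions remain. For triangle-free graphs with short cycles, the constant in the threshold is known only to lie between $\frac12$ and $1$. We have not determined how the optimal density on $\T_{d,D}$ changes as $D$ grows from $d$ to a power of $d$. Theorem~\ref{thm:demand} uses demands of very high precision, and it gives no bound when seniority comes from short numerical ranks that the scheduler can read.

\medskip\noindent Finally, if triangles are allowed and the orientation is acyclic, the greedy argument in \cite{Gan11} shows that $\tau(v)+\tau(\Gamma^+(v))\le1$ is sufficient for feasibility. The radius-one scheduler of Section~\ref{sec:upper} loses at most a factor of $4$ for this test. We do not know whether a bounded radius can reduce the loss to $1+\eps$.

\begin{thebibliography}{99}\small
\bibitem{AB05} D.~Aldous and A.~Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Ann. Appl. Probab.} 15, 2005.
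\bibitem{ADN26} P.~Allen, A.~Dhawan and J.~A.~Noel. Sharp bounds for the fractional chromatic number of high-girth $d$-degenerate graphs. arXiv:2607.26271.
\bibitem{BKO21} A.~Balliu, F.~Kuhn and D.~Olivetti. Improved distributed fractional coloring algorithms. arXiv:2112.04405.
\bibitem{Bol81} B.~Bollob\'as. The independence ratio of regular graphs. \emph{Proc. Amer. Math. Soc.} 83, 1981.
\bibitem{BEP20} N.~Bousquet, L.~Esperet and F.~Pirot. Distributed algorithms for fractional coloring. arXiv:2012.01752.
\bibitem{BFH16} S.~Brandt, O.~Fischer, J.~Hirvonen, B.~Keller, T.~Lempi\"ainen, J.~Rybicki, J.~Suomela and J.~Uitto. A lower bound for the distributed Lov\'asz local lemma. \emph{STOC}, 2016.
\bibitem{ES81} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.} 9, 1981.
\bibitem{Gan11} A.~Ganesan. Performance of distributed mechanisms for flow admission in wireless adhoc networks. arXiv:1109.0687.
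\bibitem{Gan20} A.~Ganesan. Performance guarantees of distributed algorithms for QoS in wireless ad hoc networks. arXiv:1810.04109.
\bibitem{GMW07} R.~Gupta, J.~Musacchio and J.~Walrand. Sufficient rate constraints for QoS flows in ad-hoc networks. \emph{Ad Hoc Networks} 5, 2007.
\bibitem{HR05} B.~Hamdaoui and P.~Ramanathan. Sufficient conditions for flow admission control in wireless ad-hoc networks. \emph{ACM Mobile Comput. Commun. Rev.} 9, 2005.
\bibitem{HHRS16} H.~Hasemann, J.~Hirvonen, J.~Rybicki and J.~Suomela. Deterministic local algorithms, unique identifiers, and fractional graph colouring. \emph{Theoret. Comput. Sci.} 610, 2016.
\bibitem{Kal05} O.~Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.
\bibitem{LW07} J.~Lauer and N.~Wormald. Large independent sets in regular graphs of large girth. \emph{J. Combin. Theory Ser. B} 97, 2007.
\bibitem{Lin92} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.} 21, 1992.
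\bibitem{LS93} N.~Linial and M.~Saks. Low diameter graph decompositions. \emph{Combinatorica} 13, 1993.
\bibitem{Mar25} A.~Martinsson. Triangle-free $d$-degenerate graphs have small fractional chromatic number. arXiv:2501.18238.
\bibitem{MS25} A.~Martinsson and R.~Steiner. Local Shearer bound. arXiv:2501.00567.
\bibitem{NS95} M.~Naor and L.~Stockmeyer. What can be computed locally? \emph{SIAM J. Comput.} 24, 1995.
\bibitem{RV17} M.~Rahman and B.~Vir\'ag. Local algorithms for independent sets are half-optimal. \emph{Ann. Probab.} 45, 2017.
\end{thebibliography}
\end{document}
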